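# Optimal Regret for Low-Rank Bandits when Recommendations Cannot Be Repeated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online recommendation with $M$ users, $N$ items and an unknown low-rank reward matrix, where an item may be shown to the same user at most $B$ times. For well-conditioned matrices of any rank, we give a polynomial-time algorithm with regret $\widetilde O(\sqrt{T(1+N/M)})$ per user. The bound holds for every budget $B\ge1$ and horizon $T\le B\min(M,N)$, with or without item capacities, and we prove a matching lower bound for each budget. Earlier guarantees of this order under a budget require a constant number of user clusters. We also show that conditioning cannot be dispensed with when $B=1$. For arbitrary matrices of fixed rank, the horizon at which sublinear regret becomes possible is $1+N/M+(N^2/M)^{1/4}$, up to logarithmic factors.

## 1 Introduction

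A recommender system learns what its users like by making recommendations and observing the outcomes. Each user therefore defines a multi-armed bandit problem whose arms are the items. A user sees only a small part of the catalogue, so these problems cannot be solved separately. The usual remedy is to assume that the matrix of mean rewards has low rank, which lets the system share information between users.

Bandit algorithms rely on repetition. They estimate a mean by pulling an arm many times, and they exploit a good arm by returning to it. Neither is possible when the items are books, films, news stories or job offers. This motivates the model of Bresler et al. (2014), in which a user never receives the same item twice. Every observation then uses up an entry of the matrix, and the entries that remain depend on everything the algorithm has done.

We study the version of this model with a budget of $B$ pulls per user–item pair, known as *blocked collaborative bandits*. Pal et al. (2023) describe the design of regret-optimal algorithms for it as a problem open since 2014. Their main theorem gives per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ when $B=\Theta(\log T)$ and the users fall into a constant number of clusters with identical preferences. Three questions remain. Does this rate extend to general low-rank matrices? Does it hold for $B=1$? Is it optimal for small budgets?

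We answer all three affirmatively for well-conditioned matrices. Without conditioning, the picture for $B=1$ changes. When $M=N$, each user must receive about $N^{1/4}$ recommendations before the regret can be sublinear, and this many suffice.

**Outline.** Section 2 gives the model and the results, and Section 3 compares them with earlier work. Section 4 describes the Seal-Plan algorithm. Section 5 contains its analysis and the lower bounds. The remaining proofs are in the appendices.

## 2 Model and Contributions

There are $M$ users, $N$ items and an unknown matrix $P\in[0,1]^{M\times N}$. In each of $T$ rounds, the learner gives each user at most one item. Giving item $j$ to user $i$, or *pulling* $(i,j)$, yields an observed reward in $[0,1]$ with mean $P_{ij}$. All rewards are independent. There are two constraints.

* **Budget.** Each pair is pulled at most $B$ times overall, where $1\le B\le T$.
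* **Capacity.** Each item serves at most $c$ users per round, where $1\le c\le M$.

Thus $B=1$ forbids repetition and $B=T$ removes the budget. Likewise, $c=1$ requires a matching in every round and $c=M$ removes the capacities. We write
$$m=\min(M,N),\qquad \rho=N/m,\qquad \Lambda=\ln(4MNT),$$
and assume throughout that
$$M\le cN\qquad\text{and}\qquad T\le Bm. \tag{1}$$
The conditions $M\le cN$ and $T\le BN$ say that all users can be served in all rounds. The condition $T\le BM$ is an additional restriction, which is void if $M\ge N$ or $B=T$.

Let $\mathrm{OPT}$ be the largest expected total reward of a feasible schedule. The regret is
$$R_T=\mathrm{OPT}-\mathbb E[\text{total reward}].$$
When $c=M$, idle slots can be filled with arbitrary admissible pulls, whose rewards are stored and handed to the algorithm if it later asks for them. So our upper bounds also hold if every user must be served in every round.

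We say that $P$ is *$(r,\kappa)$-conditioned* if it has rank $r$ and $\sigma_r(P)\ge\sqrt{MN}/\kappa$. This forces $r\le\kappa^2$. A $\mu$-incoherent matrix with condition number $\kappa_0$ qualifies with $\kappa=\mu r\kappa_0/\max_{ij}P_{ij}$.

**Contributions.** Our results are collected in the following theorem, in which all hidden constants are universal.

**Theorem 1.**

**(a)** *Given $r$ and $\kappa$, Seal-Plan runs in time polynomial in $M,N,T$. On every $(r,\kappa)$-conditioned matrix,*
$$R_T=O\Big(\kappa^5\Lambda^5\sqrt{rM(M+N)T}\Big).$$

**(b)** *Let $M,N$ be multiples of 4 and $T\le Bm/2$. For every algorithm there is an $(r,6)$-conditioned matrix with $r\le2$ on which*
$$R_T=\Omega\Big(\min\big\{MT,\sqrt{M(M+N)T}\big\}\Big).$$

**(c)** *Let $B=1$, $c=M$ and $T^\star=\rho+(N^2/M)^{1/4}$.*

* *If $M,N$ are multiples of 4 and $T\le m/24$, every algorithm has $R_T=\Omega(M\min\{T,T^\star\})$ on some matrix of rank at most 2.*
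* *There is a universal constant $C$ such that, if $\varepsilon\in(0,1/2]$ and $T\ge(r\Lambda/\varepsilon)^CT^\star$, a polynomial-time algorithm has $R_T\le\varepsilon MT$ on every matrix of rank at most $r$.*

For bounded $\kappa$, parts (a) and (b) determine the minimax regret up to logarithmic factors. It depends on neither the budget nor the capacity. Part (c) determines the *cold-start time* of arbitrary low-rank matrices, that is, the horizon at which the regret can become a small fraction of $MT$. In particular, the conditioning assumption in (a) cannot be removed.

## 3 Related Work

**Unlimited Repetition.** The case $B=T$, $c=M$ is the online matrix completion problem of Jain and Pal (2023). For incoherent, well-conditioned matrices they obtain per-user regret $\widetilde O(T^{2/3})$, and $\widetilde O(\sqrt T)$ at rank one. For users who arrive one at a time, the bound of Jedra et al. (2024) amounts to $\widetilde O(N^{1/4}\sqrt T)$ per user when $M\asymp N$. Erginbas et al. (2022) and Tang et al. (2026) study low-rank rewards under capacity and matching constraints. Theorem 1(a) covers $B=T$, but our subject is the effect of a budget.

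**Limited Repetition.** Bresler et al. (2014) and Bresler and Karzand (2021) consider $B=1$ with finitely many types, and count recommendations of liked or disliked items. Ariu et al. (2020) study regret without repetition for clustered and unstructured items. The closest work is Pal et al. (2023), who use the same benchmark as we do. Their algorithm relies on grouping users with identical rows. A low-rank matrix need not have two equal rows.

**Lower Bounds.** Pal et al. (2023) note that their rate is minimax optimal when $B=T$. Part (b) establishes this for every budget, using matrices with at most four distinct rows. When repetition is allowed, Lee et al. (2023) obtain square-root regret for clustered users with no conditioning assumption (see also Lu and Zhang, 2026). The hard instances in part (c) have at most two clusters, so that guarantee has no analogue for $B=1$.

**Techniques.** Linearizing around estimated factors goes back to Jun et al. (2019), and Jedra et al. (2024) control the remainder entrywise. Regression can amplify such a remainder by the square root of the dimension (Lattimore et al., 2020). We avoid this by debiasing with separate samples, in the spirit of Newey and Robins (2018).

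Our planning step uses the log-determinant barrier of Foster et al. (2020), an induction in the style of Agarwal et al. (2014), and re-solving as in Jasin and Kumar (2012). The upper bound in (c) uses an energy increment, as in Frieze and Kannan (1999), and barycentric spanners (Awerbuch and Kleinberg, 2008). The ingredient specific to budgets is *sealing*, which keeps row and column averages nearly unbiased after an adaptively chosen set of entries has been used up.

## 4 The Seal-Plan Algorithm

We write $A_i$ for the $i$th row of a matrix $A$, viewed as a column vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides a universal constant. Set
$$L=\sqrt{\rho T},\quad \pi_0=\frac{L}{NB},\quad \alpha=\frac{\Lambda^{3/2}}{\sqrt L},\quad n=\lceil\log_4T\rceil,\quad K=3n+2\lesssim\Lambda .$$
The target regret is of order $ML$. By (1), $L^2\le NB$, and so
$$\pi_0\le(NB)^{-1/2}\le1/L. \tag{2}$$
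We use large universal constants $C_1,C_2,C_3$, chosen in this order, and put $\lambda=C_1\Lambda$ and $\beta=C_3\kappa^5\Lambda^{9/2}$. We may assume that
$$\kappa^2\alpha\sqrt\rho\le1/C_2. \tag{3}$$
Otherwise $T=L^2/\rho\lesssim\kappa^4\Lambda^3L$, and Theorem 1(a) follows from $R_T\le MT$.

A statement holds *w.h.p.* if its conditional probability given the past is at least $1-e^{-20\Lambda}$, provided all earlier such statements hold. We make fewer than $e^{10\Lambda}$ of them. They therefore hold together with probability at least $1-1/(MT)$, and we call this the *good event*.

**Tickets and Plans.** Each pair $(i,j)$ has $B$ *tickets*, and each ticket can be pulled once. A ticket $e$ of $(i,j)$ carries a reward $R_e$. We write $P_e=P_{ij}$, and likewise for other quantities indexed by pairs. The matrix $\mathbf 1_e$ has a one at $(i,j)$ and zeros elsewhere.

A *plan for $t$ rounds* gives weights $y_e\in[0,1]$ to the unpulled tickets, with total weight at most $t$ per user and $ct$ per item. Its value is $\langle P,y\rangle=\sum_eP_ey_e$.

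**Lemma 1.** *A set of tickets with at most $t$ per user and $ct$ per item can be pulled in $t$ rounds. Moreover, $\mathrm{OPT}$ is the largest value of a plan for $T$ rounds on all tickets.*

*Proof.* Split each item into $c$ copies holding at most $t$ tickets each, and apply König's edge-colouring theorem for bipartite multigraphs. The second claim follows because plans form a bipartite $b$-matching polytope, whose vertices are integral. ∎

**Batches and Sealing.** Learning takes place in batches $k=1,\dots,K$. A batch *requests* a random set of tickets and pulls those not pulled before, using Lemma 1. When a ticket is pulled, it receives an independent uniform label $\ell_e\in\{1,\dots,K\}$. Batch $k$ *reads* a reward only if it requested the ticket and $\ell_e=k$. All other rewards stay sealed and influence no decision.

The *past* consists of the requests, the labels drawn and the rewards read so far. Given the past, the unread rewards are independent and have their original distributions.

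**Sketches.** A *sketch* is a batch with a baseline matrix $P^0$ and rates $\pi_j\in[\pi_0,1]$. It requests each ticket of item $j$ independently with probability $\pi_j$, whether or not the ticket was pulled before. It lasts $\lceil4L\rceil$ rounds and returns
$$S=P^0+\sum_{e\text{ read}}\frac{K}{B\pi_{j(e)}}(R_e-P^0_e)\,\mathbf 1_e ,$$
where $j(e)$ is the item of $e$. Given the past, the contributions of different tickets are independent. If the sketch is batch $k$, its conditional bias is
$$\Delta:=\mathbb E[S\mid\text{past}]-P=\frac1B\sum_{e\text{ pulled earlier}}\big(K\,\mathbb I\{\ell_e=k\}-1\big)(P_e-P^0_e)\,\mathbf 1_e. \tag{4}$$

**Initialization.** The first two batches are sketches $S^{(1)},S^{(2)}$ with baseline $0$ and all rates equal to $\pi_0$. Take the top $r$ left and right singular vectors of $S^{(1)}$ and multiply them by $\sqrt M$ and $\sqrt N$ respectively. Then shrink every row of norm above $\kappa$ to norm $\kappa$. This gives $F\in\mathbb R^{M\times r}$ and $G\in\mathbb R^{N\times r}$ with
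$$F^\top F\preceq MI,\qquad G^\top G\preceq NI,\qquad \|F_i\|,\|G_j\|\le\kappa .$$
Define
$$U=\frac{PG}{N},\qquad V=\frac{P^\top F}{M},\qquad \Gamma=\frac{F^\top PG}{MN},\qquad H=\Gamma^{-1}.$$
The algorithm computes $\tilde U,\tilde V,\tilde\Gamma,\tilde H$ by the same formulas with $S^{(2)}$ in place of $P$. It sets $\tilde P=\tilde U\tilde H\tilde V^\top$. The next lemma is proved in Appendix A.

**Lemma 2.** *W.h.p. $P=UHV^\top$ and $\|\tilde H\|\le8\kappa$. The rows of $U,V$ have norm at most 1, and those of $\tilde U,\tilde V$ have norm at most 2. For all $i,j$,*
$$\|\tilde U_i-U_i\|\lesssim\kappa\alpha,\qquad\|\tilde V_j-V_j\|\lesssim\kappa\alpha\sqrt\rho,\qquad\|\tilde H-H\|\lesssim\frac{\kappa^2\Lambda}{\sqrt m}.$$
*Finally, $\varepsilon_0:=\max_{ij}|\tilde P_{ij}-P_{ij}|$ satisfies $\varepsilon_0\lesssim\kappa^2\alpha\sqrt\rho$ and $\varepsilon_0\le1$.*

**Features.** Split the users into $\lceil M/m\rceil$ groups and the items into $\lceil N/m\rceil$ groups, each of size at most $m$. A *block* is the product of a user group and an item group. Each block has one $r$-dimensional slot for each of its users and each of its items. The total dimension $D$ satisfies $rM\rho\le D\le4rM\rho$.

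The feature $\phi_{ij}\in\mathbb R^D$ is supported on the block containing $(i,j)$. It equals $\tilde V_j$ in the slot of user $i$, equals $\tilde U_i$ in the slot of item $j$, and is zero elsewhere. Hence $\|\phi_{ij}\|^2\le8$.

**Epochs.** There are $n$ epochs of three batches each, followed by an exploitation phase with index $n+1$. Let $t_p$ be the number of rounds left when epoch $p$ starts, and let $\mathcal X_p$ be the set of plans for $t_p$ rounds at that time. Put
$$\theta_p=4^{p-n-1},\qquad E_p=32\beta\sqrt{KMTD/\theta_p},\qquad \overline W_p(z)=\lambda I+\frac{\theta_p}{K}\sum_ez_e\phi_e\phi_e^\top .$$

> **Algorithm 1: Seal-Plan**
>
> Run the initialization and set $\hat P^1=0$. For $p=1,\dots,n$:
>
> 1. **Plan.** Find $z\in\mathcal X_p$ such that, with $\bar s_e^2=\phi_e^\top\overline W_p(z)^{-1}\phi_e$,
> $$\langle\hat P^p,y-z\rangle+\frac{E_p\theta_p}{KD}\sum_ey_e\bar s_e^2\le2E_p\quad\text{for all }y\in\mathcal X_p. \tag{5}$$
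> 2. **Pull.** Request each unpulled ticket $e$ independently with probability $\theta_pz_e$, in a batch of $h_p=\lceil\theta_pt_p+C_1\sqrt{T\Lambda}\rceil$ rounds. Let $\mathcal O$ be the set of tickets read in this batch, and $d_j$ the number of tickets of item $j$ pulled in it.
> 3. **Sketch the users.** Run a sketch $S$ with baseline $\tilde P$ and rates $\pi_0$. Set $X=SG/N$.
> 4. **Sketch the items.** Run a sketch $S'$ with baseline $\tilde P$ and rates $\pi_j=\max\{\pi_0,\,Ld_j/(TMB)\}$. Set $Y=S'^\top F/M$.
> 5. **Estimate.** With $Q=X\tilde HY^\top$ and $W_p=\lambda I+\sum_{f\in\mathcal O}\phi_f\phi_f^\top$, set
> $$\hat P^{p+1}_{ij}=Q_{ij}+\phi_{ij}^\top W_p^{-1}\sum_{f\in\mathcal O}\phi_f(R_f-Q_f).$$
>
> **Exploitation.** Pull an integral maximizer of $\langle\hat P^{n+1},\cdot\rangle$ over $\mathcal X_{n+1}$.

The algorithm stops if a batch does not fit in its allotted rounds, or if the bounds of Lemma 2 on the norms of $\tilde H,\tilde U_i,\tilde V_j$ fail. The rates in step 4 are at most 1 because $d_j\le MB$ and $L\le T$. By (3), learning takes at most $T/3+O(L\Lambda^{3/2})\le T$ rounds.

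To implement step 1, maximize the concave function
$$z\mapsto\langle\hat P^p,z\rangle+\frac{E_p}{D}\ln\det\overline W_p(z)$$
over $\mathcal X_p$. Since $\frac{\theta_p}K\sum_ez_e\bar s_e^2\le D$, first-order optimality gives (5) with $E_p$ on the right. The Hessian and the diameter of $\mathcal X_p$ are polynomially bounded, and $E_p\ge1$. Inverse-polynomial accuracy therefore suffices for (5), and the algorithm runs in polynomial time.

## 5 Analysis

Theorem 1(a) is a consequence of the following bound.

**Theorem 2.** *Assume (3). On the good event, the means of the tickets pulled by Seal-Plan sum to at least*
$$\mathrm{OPT}-O\big(\beta\sqrt{KMTD}+ML\Lambda^{3/2}\big).$$

Indeed, the expected reward is the expectation of this sum, and the complement of the good event costs at most 1. Moreover $\sqrt{MTD}\le2\sqrt r\,ML$ and $ML\le\sqrt{M(M+N)T}$.

### 5.1 Proof of Theorem 2

We use three lemmas, proved in Appendix B. The first shows that sealing leaves very little bias.

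**Lemma 3.** *For every sketch after the initialization, w.h.p., for all $i,j$,*
$$\|(\Delta G/N)_i\|\lesssim\frac{\kappa\Lambda^{3/2}\varepsilon_0}{\sqrt{NB}},\qquad\|(\Delta^\top F/M)_j\|\lesssim\frac{\kappa\Lambda^{3/2}\varepsilon_0}{\sqrt m}.$$

The second is the main estimate. Up to the factor $\beta$, it gives the confidence widths of an exactly linear model, although the features come from only $O(L)$ rounds of exploration.

**Lemma 4.** *Let $s_{ij}^2=\phi_{ij}^\top W_p^{-1}\phi_{ij}$. W.h.p., for all $i,j$,*
$$|\hat P^{p+1}_{ij}-P_{ij}|\le\beta\,(s_{ij}+T^{-1/2}).$$

The third says that executing a fraction $\theta_p$ of a plan costs about that fraction of its suboptimality. Let $J^p$ be the indicator of the tickets pulled in step 2 of epoch $p$. Define
$$\mathrm{OPT}_p=\max_{y\in\mathcal X_p}\langle P,y\rangle,\qquad\mathrm{gap}_p(y)=\mathrm{OPT}_p-\langle P,y\rangle,$$
$$\mathrm{loss}_p=\mathrm{OPT}_p-\langle P,J^p\rangle-\mathrm{OPT}_{p+1}.$$

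**Lemma 5.** *We have $\mathrm{OPT}_1\ge\mathrm{OPT}-O(ML)$. In epoch $p$, w.h.p. all batches fit, $W_p\succeq\frac12\overline W_p(z)$, and*
$$\mathrm{loss}_p\le\theta_p\,\mathrm{gap}_p(z)+O(ML\sqrt\Lambda).$$

We now work on the good event and prove by induction that, for $p\le n+1$,
$$\sum_ey_e|\hat P^p_e-P_e|\le E_p+\tfrac14\mathrm{gap}_p(y)\qquad\text{for all }y\in\mathcal X_p. \tag{6}$$
For $p=1$, this holds because $\theta_1\le1/T$ gives $E_1\ge MT$.

Assume (6) for some $p\le n$, and let $z$ be the plan of epoch $p$. Applying (6) to $y$ and to $z$ gives
$$\langle\hat P^p,z-y\rangle\le\tfrac54\mathrm{gap}_p(y)-\tfrac34\mathrm{gap}_p(z)+2E_p. \tag{7}$$
Adding (5), we obtain
$$\frac{E_p\theta_p}{KD}\sum_ey_e\bar s_e^2+\tfrac34\mathrm{gap}_p(z)\le4E_p+\tfrac54\mathrm{gap}_p(y). \tag{8}$$
Taking $y$ optimal yields $\mathrm{gap}_p(z)\le6E_p$. Since $\theta_p\le1/4$ and $E_p\ge32\beta ML$, Lemma 5 gives
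$$\mathrm{loss}_p\le6\theta_pE_p+O(ML\sqrt\Lambda)\le2E_p. \tag{9}$$

Now take $y'\in\mathcal X_{p+1}$. The plan $y=y'+J^p$ belongs to $\mathcal X_p$, and its gap is $g=\mathrm{gap}_{p+1}(y')+\mathrm{loss}_p$. By (8),
$$\sum_ey'_e\bar s_e^2\le\frac{4KD}{\theta_p}\Big(1+\frac g{E_p}\Big).$$
We also have $s_e^2\le2\bar s_e^2$ and $\sum_ey'_e\le MT$. Lemma 4 and the Cauchy–Schwarz inequality therefore give
$$\sum_ey'_e|\hat P^{p+1}_e-P_e|\le4\beta\sqrt{\frac{KMTD}{\theta_p}\Big(1+\frac g{E_p}\Big)}=\frac{E_p}8\sqrt{1+\frac g{E_p}}\le\frac{E_p}8+\frac g{16}.$$
By (9), this is at most $E_p/4+\mathrm{gap}_{p+1}(y')/16$. As $E_{p+1}=E_p/2$, the induction is complete.

Inequality (7) at index $n+1$ shows that the exploitation plan has gap at most $3E_{n+1}$. Telescoping, the total shortfall is at most
$$O(ML)+\sum_{p=1}^n\mathrm{loss}_p+3E_{n+1}.$$
Since $\sum_{p\le n}\theta_pE_p\le E_{n+1}=32\beta\sqrt{KMTD}$, Theorem 2 follows from (9). ∎

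### 5.2 Proof of Theorem 1(b), Lower Bound

All rewards in our lower bounds are Bernoulli. We use Pinsker's inequality and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. We also use that a binomial variable with integer mean is at least its mean with probability at least $1/2$.

**Case $N<512M$.** It suffices to prove $R_T\gtrsim M\sqrt T$. Let $\varepsilon=1/(10\sqrt T)$ and $P_{ij}=\frac12+a_iy_j$, where $y\in\{\pm1\}^N$ is fixed and sums to zero. Group the users in pairs. On $M/4$ pairs let $a=(\frac14,-\frac14)$. On the others let $a=\pm(\varepsilon,-\varepsilon)$, with independent uniform signs. The nonzero singular values of $P$ are $\sqrt{MN}/2$ and $\|a\|\sqrt N\ge\sqrt{MN/32}$.

Spreading each user uniformly over her preferred half of the items is a feasible plan. By Lemma 1, every round in which a user is not served from that half costs at least $2\varepsilon$.

Fix a pair with a random sign, and condition on the other signs. Flipping its sign changes the law of the interaction by at most $34T\varepsilon^2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. Let $A\le2T$ count the slots of this pair that are served correctly for the sign $+$. The expected number of costly slots is at least
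$$\tfrac12(2T-\mathbb E_+A+\mathbb E_-A)\ge T/2.$$
Summing over the $M/4$ pairs gives average regret at least $M\sqrt T/40$.

**Case $N\ge512M$.** Let $k=\lceil\max(T/B,M/c)\rceil\le M$. Declare each item *good* independently with probability $k/N$. Set $P_{ij}=\frac12+\varepsilon$ for good items and $P_{ij}=\frac12$ otherwise, where
$$\tau=\frac{64MT}N,\qquad\varepsilon=\min\Big\{\frac12,\frac1{32\sqrt{2\tau}}\Big\}.$$
This matrix is $(1,2)$-conditioned. The uniform plan on any $k$ items is feasible, so $\mathbb E\,\mathrm{OPT}\ge MT/2+\varepsilon MT/2$.

Let $A_j$ be the number of pulls of item $j$. Then $A_j\le\min(MB,cT)\le2MT/k$. The event $\{A_j>\tau\}$ depends on item $j$ only through its first $\lfloor\tau\rfloor$ rewards. Hence
$$\mathbb P(A_j>\tau\mid j\text{ good})\le\mathbb P(A_j>\tau\mid j\text{ not good})+\tfrac1{32}.$$
Since $\sum_jA_j\le MT$, the probabilities on the right sum over $j$ to at most $2MT/\tau=N/32$. The expected number of pulls of good items is thus at most
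$$k\tau+\frac kN\cdot\frac{2MT}k\cdot\frac N{16}\le\frac{MT}4.$$
The average regret is at least $\varepsilon MT/4\gtrsim\min\{MT,\sqrt{MNT}\}$. ∎

### 5.3 Proof of Theorem 1(c), Cold-Start Time

An item that half of the users like and half dislike looks like a neutral item when each user rates it once. It can be detected only through users who rate two such items. Both bounds come from this observation. The upper bound is proved in Appendix C, and we prove the lower bound here.

Part (b) already gives $R_T\gtrsim M\min(T,\rho)$. For the other term, let
$$P_{ij}=\tfrac12+\varepsilon x_iy_j,\qquad\varepsilon=\min\Big\{\frac14,\frac{(N^2/M)^{1/4}}{11T}\Big\}.$$
All $x_i$ and $y_j$ are independent. The $x_i$ are uniform signs. Each $y_j$ equals $+1$ or $-1$ with probability $T/N$ each, and equals $0$ otherwise. Put $q=2T/N$.

With probability at least $1/2$, user $i$ has $T$ items with $y_j=x_i$. In every case, her $T$ best items are on average at least as good as a uniformly random item. Hence
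$$\mathbb E\,\mathrm{OPT}\ge MT/2+\varepsilon MT\,(1/2-T/N).$$

Let $\mathbb P_y$ be the law of the interaction given $y$, with $x$ integrated out. Let $\mathbb P_0$ be its law when all rewards are fair coins. Before a pull by user $i$, let $\Sigma$ be the sum of $y_{j'}(2R-1)$ over her earlier items $j'$ and their rewards $R$. Under $\mathbb P_y$, the posterior mean of $x_i$ is
$$\tanh\Big(\frac\Sigma2\ln\frac{1+2\varepsilon}{1-2\varepsilon}\Big),$$
which is at most $4\varepsilon|\Sigma|$ in absolute value. So a pull of item $j$ contributes at most $86\varepsilon^4y_j^2\Sigma^2$ to the chain rule for $\mathrm{KL}(\mathbb P_0,\mathbb P_y)$.

Under $\mathbb P_0$ the interaction is independent of $y$. Because $B=1$, the items of a user are distinct, and so $\mathbb E[y_j^2\Sigma^2]\le q^2T$. Therefore
$$\mathbb E_y\,\mathrm{KL}(\mathbb P_0,\mathbb P_y)\le86\varepsilon^4q^2MT^2\le\tfrac1{32}.$$
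The average total variation distance is then at most $1/8$. The expected number of pulls with $y_j\ne0$ is thus at most $MT(q+1/8)$. It follows that the average regret is at least
$$\varepsilon MT\,(3/8-3T/N)\ge\varepsilon MT/4. \qquad∎$$

## 6 Conclusion

For well-conditioned low-rank matrices, forbidding repeated recommendations changes the minimax regret by at most logarithmic factors. For arbitrary low-rank matrices, it creates a cold-start period that is polynomial in the size of the catalogue.

We have not optimized the powers of $\kappa$ and $\Lambda$, and our results do not cover the range $BM<T\le BN$. Theorem 1(c) locates the cold-start time but leaves open the exact regret beyond it.

## Appendix A: Analysis of the Initialization

### A.1 Concentration of Sketches

**Proposition (Bernstein's inequality; Tropp, 2012, Theorem 1.6).** *Let $A_e$ be independent centered $d_1\times d_2$ matrices with $\|A_e\|\le b$. Suppose that $\sum\mathbb EA_eA_e^\top$ and $\sum\mathbb EA_e^\top A_e$ both have norm at most $v$. Then*
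$$\mathbb P\Big(\Big\|\sum_eA_e\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

All our dimensions are at most $4MN$, so w.h.p. the sum has norm $\lesssim\sqrt{v\Lambda}+b\Lambda$.

Consider a sketch with $|R_e-P^0_e|\le2$, and let $S^\circ=S-\mathbb E[S\mid\text{past}]$. A ticket of item $j$ is read with probability at most $\pi_j$. Hence, for any matrix $A$ determined by the past, w.h.p.
$$|\langle A,S^\circ\rangle|\lesssim K\sqrt{\Lambda\sum_{ij}\frac{A_{ij}^2}{B\pi_j}}+K\Lambda\max_{ij}\frac{|A_{ij}|}{B\pi_j}.$$
Put $n_j=MB\pi_j$. By (3), $n_j\ge L/\rho\ge\kappa^2\Lambda$. Let $a\in\mathbb R^{M\times r}$ and $b\in\mathbb R^{N\times r}$ be determined by the past. For any sketch after the first, taking $A=aG^\top/N$ and $A=Fb^\top/M$ gives, w.h.p.,
$$|\langle a,S^\circ G/N\rangle|\lesssim\alpha\|a\|_F\qquad\text{if all rates equal }\pi_0, \tag{10}$$
$$|\langle b,S^{\circ\top}F/M\rangle|\lesssim\Lambda^{3/2}\Big(\sum_j\|b_j\|^2/n_j\Big)^{1/2}. \tag{11}$$
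If all rates equal $\pi_0$, we can also apply the proposition to $S^\circ$ itself. Its summands have norm $O(KN/L)$, and $v\lesssim K^2MN\rho/L$. So w.h.p.
$$\|S^\circ\|\lesssim\alpha\sqrt{\rho MN}. \tag{12}$$

### A.2 Proof of Lemma 2

By the Chernoff bound, w.h.p. each of the two batches requests at most a fraction $2\pi_0$ of the tickets of each user and of each item. Both batches therefore fit.

*First sketch.* This sketch is unbiased, so (12) and (3) give $\|S^{(1)}-P\|\le\sqrt{MN}/(8\kappa^2)$. Let $A$ and $\hat A$ hold the top $r$ left singular vectors of $P$ and of $S^{(1)}$. Then $\|(I-\hat A\hat A^\top)P\|\le2\|S^{(1)}-P\|$, and so
$$\|\hat A-AA^\top\hat A\|_F=\|(I-\hat A\hat A^\top)A\|_F\le\frac{2\sqrt r\,\|S^{(1)}-P\|}{\sigma_r(P)}\le\frac14.$$
The rows of $A$ have norm at most $\sqrt N/\sigma_r(P)\le\kappa/\sqrt M$, and the same holds for the rows of $AA^\top\hat A$. Shrinking projects each row onto a ball of this radius. Hence $\|F/\sqrt M-\hat A\|_F\le1/4$, and $\sigma_r(A^\top F/\sqrt M)\ge1/2$.

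The same argument applies to $G$. Substituting the singular value decomposition of $P$ in the definitions now gives $\|H\|\le4\kappa$ and $P=UHV^\top$. Also $\|U_i\|\le\|G\|\|P_i\|/N\le1$, and likewise $\|V_j\|\le1$.

*Second sketch.* By (4), the rows of $\Delta$ have $\ell_1$ norm at most $2K\pi_0N$, and its columns have $\ell_1$ norm at most $2K\pi_0M$. Thus $\|\Delta\|\le2K\pi_0\sqrt{MN}$. By (2), the rows of $\Delta G/N$ and $\Delta^\top F/M$ have norm at most $2K\pi_0\kappa\lesssim\kappa\alpha$. Applying (10) and (11) to each coordinate, and using $\sqrt r\le\kappa$, gives the stated bounds on $\tilde U_i-U_i$ and $\tilde V_j-V_j$.

We bound $\tilde\Gamma-\Gamma$ in two ways. First, (12) gives $\|\tilde\Gamma-\Gamma\|\lesssim\alpha\sqrt\rho$. Second, (10) bounds each entry of $F^\top S^\circ G/(MN)$ by $O(\alpha/\sqrt M)$. By (2) and (3), this gives
$$\|\tilde\Gamma-\Gamma\|\lesssim r\alpha/\sqrt M+K\pi_0\lesssim\Lambda/\sqrt m.$$
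The first bound and (3) imply $\|\tilde H\|\le8\kappa$. Hence
$$\|\tilde H-H\|\le32\kappa^2\|\tilde\Gamma-\Gamma\|\lesssim\kappa^2\min\{\alpha\sqrt\rho,\ \Lambda/\sqrt m\}.$$
Expanding $\tilde U_i^\top\tilde H\tilde V_j-U_i^\top HV_j$ gives $\varepsilon_0\lesssim\kappa^2\alpha\sqrt\rho$. The bounds $\varepsilon_0\le1$ and $\|\tilde U_i\|,\|\tilde V_j\|\le2$ follow from (3). ∎

## Appendix B: Proofs of Auxiliary Lemmas for Theorem 2

### B.1 Proof of Lemma 3

Condition on the initialization, which fixes $\tilde P$, $F$ and $G$. If the sketch is batch $k$, then (4) gives
$$(\Delta G/N)_i=\frac1{NB}\sum_e\big(K\,\mathbb I\{\ell_e=k\}-1\big)(P_e-\tilde P_e)\,G_{j(e)},$$
where $e$ ranges over the tickets of user $i$ pulled before batch $k$.

At most $4\pi_0NB$ of these were pulled during the initialization. They contribute at most $4\pi_0K\kappa\varepsilon_0$, which is within the claimed bound by (2).

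Order the remaining tickets by the time they were pulled. Each label is drawn after the decision to pull, so each coordinate of their sum is a martingale. Each ticket occurs at most once. The squared ranges of the increments therefore sum to at most $K^2\varepsilon_0^2NB$, because each column of $G$ has squared norm at most $N$. By the Azuma–Hoeffding inequality, each coordinate of the sum is $O(K\varepsilon_0\sqrt{NB\Lambda})$ with probability at least $1-e^{-20\Lambda}$ given the initialization. Dividing by $NB$ and using $\sqrt r\le\kappa$ proves the first bound.

For an item, the same argument gives $O(\pi_0K\kappa\varepsilon_0+\kappa K\varepsilon_0\sqrt{\Lambda/(MB)})$. This proves the second bound. ∎

### B.2 Proof of Lemma 4

Fix a pair $e=(i_0,j_0)$, and write $s=s_e$ and $s^+=s+T^{-1/2}$. Let
$$\psi=W_p^{-1}\phi_e,\qquad w_f=\phi_f^\top\psi,\qquad Z=\mathbf 1_e-\sum_{f\in\mathcal O}w_f\mathbf 1_f .$$
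Then $\sum_{f\in\mathcal O}w_f^2+\lambda\|\psi\|^2=s^2$, and
$$\hat P^{p+1}_e-P_e=\sum_{f\in\mathcal O}w_f(R_f-P_f)+\langle Z,Q-P\rangle .$$
Given $\mathcal O$, Hoeffding's inequality bounds the first sum by $O(\sqrt\Lambda\,s)$ w.h.p.

*Properties of $Z$.* The matrix $W_p$ is block diagonal. So $\psi$ and $Z$ are supported on the block of $e$, which has at most $m$ users and $m$ items. Moreover $\sum_{ij}Z_{ij}\phi_{ij}=\lambda\psi$. Reading this identity slot by slot gives
$$\|Z\tilde V\|_F,\ \|Z^\top\tilde U\|_F\le\lambda\|\psi\|\le\sqrt\lambda\,s. \tag{13}$$
Each user has at most $T$ tickets in $\mathcal O$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i\Big(\sum_j|Z_{ij}|\Big)^2\Big)^{1/2}\le\sqrt T\,s^+,\qquad\sum_{ij}|Z_{ij}|\le\sqrt{mT}\,s^+. \tag{14}$$
Let $\omega_j^2$ be the sum of $w_f^2$ over the tickets of item $j$ in $\mathcal O$. Similarly,
$$\sum_i|Z_{ij}|\le\mathbb I\{j=j_0\}+\sqrt{d_j}\,\omega_j,\qquad\sum_j\omega_j^2\le s^2. \tag{15}$$

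We now write
$$Q-P=(X-U)\tilde HV^\top+X\tilde H(Y-V)^\top+U(\tilde H-H)V^\top$$
and pair each term with $Z$. We repeatedly use $\sqrt{\rho T}=L$ and $\alpha^2L=\Lambda^3$.

*First term.* It equals $\langle a,X-U\rangle$, where $a=ZV\tilde H^\top$ is determined before step 3. Write $V=\tilde V+(V-\tilde V)$. Then (13), (14) and Lemma 2 give
$$\|a\|_F\lesssim\kappa\big(\sqrt\lambda+\kappa\alpha\sqrt{\rho T}\big)s^+\lesssim\kappa^2\alpha Ls^+.$$
By (10), the centered part of $X-U$ contributes $O(\alpha\|a\|_F)$. The matrix $a$ has at most $m$ nonzero rows. By Lemma 3, the bias therefore contributes at most a constant times
$$\sqrt m\,\frac{\kappa\Lambda^{3/2}\varepsilon_0}{\sqrt N}\,\|a\|_F\lesssim\kappa^3\Lambda^{3/2}\alpha\|a\|_F .$$
The first term is thus $O(\kappa^5\Lambda^{9/2}s^+)$.

*Second term.* It equals $\langle b,Y-V\rangle$, where $b=Z^\top X\tilde H$ is determined before step 4. By (10), Lemmas 2 and 3, and $NB\ge L^2$, w.h.p. $\|X_i-\tilde U_i\|\lesssim\kappa\alpha$ for all $i$. Hence
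$$\|b_j\|\lesssim\kappa\|(Z^\top\tilde U)_j\|+\kappa^2\alpha\sum_i|Z_{ij}|. \tag{16}$$
The rates of step 4 ensure $n_j\ge L/\rho$ and $d_j/n_j\le T/L$. By (13), (15) and (3),
$$\Big(\sum_j\frac{\|b_j\|^2}{n_j}\Big)^{1/2}\lesssim\kappa s\sqrt{\frac{\lambda\rho}L}+\kappa^2\alpha\Big(\sqrt{\frac\rho L}+s\sqrt{\frac TL}\Big)\lesssim\kappa^2\Lambda^{3/2}s^+.$$
By (11), the centered part of $Y-V$ contributes $O(\kappa^2\Lambda^3s^+)$.

For the bias, (13), (14) and (16) give
$$\sum_j\|b_j\|\lesssim\sqrt m\,\big(\kappa\sqrt\lambda+\kappa^2\alpha\sqrt T\big)s^+.$$
By Lemma 3, its contribution is at most a constant times
$$\kappa\Lambda^{3/2}\varepsilon_0\big(\kappa\sqrt\lambda+\kappa^2\alpha\sqrt T\big)s^+\lesssim\kappa^5\Lambda^{9/2}s^+ .$$

*Third term.* With $\Xi=\tilde H-H$,
$$U\Xi V^\top=U\Xi\tilde V^\top+\tilde U\Xi(V-\tilde V)^\top+(U-\tilde U)\Xi(V-\tilde V)^\top .$$
By (13), the first two pieces contribute $O(\sqrt{m\lambda}\,\|\Xi\|s)$. By (14), the last contributes $O(\sqrt{mT}\,\kappa^2\alpha^2\sqrt\rho\,\|\Xi\|s^+)$. Since $\sqrt m\|\Xi\|\lesssim\kappa^2\Lambda$, the third term is $O(\kappa^4\Lambda^4s^+)$.

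Adding these bounds proves the lemma when $C_3$ is large enough. ∎

### B.3 Proof of Lemma 5

Deleting a ticket from a plan loses at most 1. Scaling a plan for $t'$ rounds down to a plan for $t\le t'$ rounds loses at most $M(t'-t)$. The initialization uses $O(L)$ rounds and $O(ML)$ tickets, so $\mathrm{OPT}_1\ge\mathrm{OPT}-O(ML)$.

*The batches fit.* In step 2, the expected number of requests is at most $\theta_pt_p$ per user and $c\theta_pt_p$ per item. By Bernstein's inequality, w.h.p. the actual numbers are at most $h_p$ and $ch_p$.

In steps 3 and 4, the expectations are at most $2L$ per user and $cL$ per item. This uses $\sum_jd_j\le MT$, $d_j\le cT$ and $M\le cN$. The Chernoff bound and Lemma 1 show that these batches also fit.

*The design matrix.* In step 2, ticket $e$ is read independently with probability $\theta_pz_e/K$. So the conditional mean of $W_p$ is $\overline W=\overline W_p(z)$. Apply Bernstein's inequality to $\overline W^{-1/2}(W_p-\overline W)\overline W^{-1/2}$, with $b=v=8/\lambda$. For $C_1$ large enough, this matrix has norm at most $1/2$ w.h.p.

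*The loss.* Write $\theta=\theta_p$ and $J=J^p$, and let $y^\star$ be optimal in $\mathcal X_p$. Define
$$y_e=(1-J_e)\,\frac{(1-\theta)\,y^\star_e}{1-\theta z_e}\in[0,1].$$
The pairs $(J_e,y_e)$ are independent across tickets, and $\mathbb Ey_e=(1-\theta)y^\star_e$. Also, $y$ vanishes on the tickets just pulled. By Bernstein's inequality, w.h.p. $y$ is a plan for $t'=(1-\theta)t_p+C_1\sqrt{T\Lambda}$ rounds, and
$$\langle P,J+y\rangle\ge\theta\langle P,z\rangle+(1-\theta)\,\mathrm{OPT}_p-O(\sqrt{MT\Lambda}).$$
Delete from $y$ the $O(ML)$ tickets pulled in steps 3 and 4, and scale it down to $t_{p+1}$ rounds. The result lies in $\mathcal X_{p+1}$. Since $t'-t_{p+1}\lesssim L\sqrt\Lambda$, the value lost is $O(ML\sqrt\Lambda)$. Hence
$$\langle P,J\rangle+\mathrm{OPT}_{p+1}\ge\mathrm{OPT}_p-\theta\,\mathrm{gap}_p(z)-O(ML\sqrt\Lambda). \qquad∎$$

## Appendix C: Upper Bound on the Cold-Start Time

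Here $B=1$, $c=M$, and $P$ is any matrix of rank at most $r$. We prove $R_T=O(\varepsilon MT)$, which suffices after rescaling $\varepsilon$.

In this appendix, $\mathbb R^M$ carries the inner product $\langle f,g\rangle=\frac1M\sum_if_ig_i$ and the associated norm. The columns $p_j$ of $P$ then have norm at most 1. For a large universal constant $C'$, set
$$\delta=\frac\varepsilon r,\quad\eta=\frac{\delta^2}{3\sqrt{2r}},\quad q=\frac{4r}{\eta^4},\quad\gamma=\frac\eta{C'q},\quad k=\lceil\varepsilon T\rceil,$$
$$n_0=\frac{C'\Lambda}{\gamma^2},\qquad n_1=\Big\lfloor\frac M{n_0}\Big\rfloor,\qquad h=\Big\lfloor\frac{\gamma^2T}{C'q\Lambda}\Big\rfloor .$$
Recall that $T\le m$. If $T\ge(r\Lambda/\varepsilon)^CT^\star$ with $C$ large enough, then
$$h\ge2,\quad k\ge4r,\quad\frac{n_1h}N\ge C'\Lambda,\quad n_1\min\Big\{1,\Big(\frac{kh}N\Big)^2\Big\}\ge C'r\Lambda. \tag{17}$$
The last inequality is where $MT^4\gg N^2$ is needed.

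**Algorithm.** We maintain a set of *anchor* items and orthonormal vectors $g_1,g_2,\dots$, one for each anchor. Both are initially empty. Let $\Pi$ be the projection onto the span of these vectors, and let $u_j=(I-\Pi)p_j$ be the residual of item $j$.

A *stage* consists of $n_1$ *probes*, taken in a fixed order. A probe draws $h$ items independently and uniformly, and selects each user independently with probability $n_0/M$. Each selected user receives each drawn item that has not been assigned to her before. Let $Y_{ij}$ be the reward if the pair is new, and $0$ otherwise. For distinct non-anchor items $j,j'$ of the probe, we compute
$$\hat c_{ja}=\frac1{n_0}\sum_{i\text{ selected}}Y_{ij}\,g_a(i)\,\mathbb I\{|g_a(i)|\le1/\gamma\},$$
$$\hat u_{jj'}=\frac1{n_0}\sum_{i\text{ selected}}Y_{ij}Y_{ij'}-\sum_a\hat c_{ja}\hat c_{j'a}.$$
The stage then ends in one of two ways.

* If some $|\hat u_{jj'}|\ge2\eta$, item $j$ becomes an anchor. We give it to all users who have not had it. Let $f$ be the vector of these rewards, with zeros elsewhere. We append the normalization of $(I-\Pi)f$ to the list and start a new stage.
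* Otherwise, we set $\hat p_j=\sum_a\hat c_{ja}g_a$, using any probe of this stage that contains $j$. Each user $i$ spends her remaining rounds on her unused items with the largest values of $\hat p_j(i)$.

We stop if the number of anchors exceeds $q$.

**Length of the exploration.** Within a stage, the assignments do not depend on the rewards, so users go through their lists in parallel. W.h.p. each user is selected by $O(\Lambda)$ probes per stage. The exploration therefore takes $T_0\lesssim q\Lambda h\le\varepsilon T$ rounds.

**Accuracy.** By (17), w.h.p. each item occurs in at least one and at most $2n_1h/N$ probes per stage. Each probe selects at most $2n_0$ users w.h.p. So at all times during the exploration, a non-anchor item has been given to at most $4(q+1)Mh/N\le\gamma^2M$ users. Zeroing these entries changes its column by at most $\gamma$ in norm.

Truncating $g_a$ introduces a bias of at most $\gamma$. By Bernstein's inequality, each of the sums over selected users is within $O(\sqrt{\Lambda/n_0}+\Lambda/(\gamma n_0))=O(\gamma)$ of its conditional mean. Hence w.h.p.
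$$|\hat c_{ja}-\langle p_j,g_a\rangle|\lesssim\gamma,\qquad|\hat u_{jj'}-\langle u_j,u_{j'}\rangle|\le O(q\gamma)\le\eta. \tag{18}$$

**There are at most $q$ anchors.** If $j$ becomes an anchor, then (18) gives $\|u_j\|\ge\eta$. By Hoeffding's inequality and $M\ge n_0$, w.h.p.
$$\langle f,u_j\rangle\ge\|u_j\|^2-O(\gamma)\ge\eta^2/2.$$
Since $\|(I-\Pi)f\|\le1$, the new vector $g$ satisfies $\langle g,p_j\rangle\ge\eta^2/2$. Its projection onto the column space of $P$ thus has squared norm at least $\eta^4/4$. For orthonormal vectors, these squared norms sum to at most $r$. So there are at most $4r/\eta^4=q$ anchors.

**Few residuals are large at the end.** Call a non-anchor item *exceptional* if $\|u_j\|\ge\delta$. Suppose that a stage starts with at least $k$ exceptional items.

The residuals lie in a space of dimension at most $r$. For i.i.d. unit vectors $v,v'$ in such a space, $\mathbb E\langle v,v'\rangle^2\ge1/r$. Hence $\langle v,v'\rangle^2\ge1/(2r)$ with probability at least $1/(2r)$. It follows that two independent uniform exceptional items are distinct and satisfy $|\langle u_j,u_{j'}\rangle|\ge3\eta$ with probability at least $\frac1{2r}-\frac1k\ge\frac1{4r}$.

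A probe makes at least two exceptional draws with probability $\gtrsim\min\{1,(kh/N)^2\}$. Given this, the first two are independent and uniform among the exceptional items. By (17), w.h.p. some probe contains a pair as above, and by (18) a new anchor is added. So fewer than $k$ items are exceptional in the last stage.

**Regret.** Let $\mathcal J$ be the set of items that are neither anchors nor exceptional in the last stage. Among the residuals of these items, choose a basis of their span with maximum volume. By Cramer's rule, every such residual is a combination of the basis with coefficients in $[-1,1]$. Hence
$$\frac1M\sum_i\max_{j\in\mathcal J}|u_j(i)|\le r\delta=\varepsilon .$$
By (18), $|\hat p_j(i)-(\Pi p_j)(i)|\lesssim\gamma\sum_a|g_a(i)|$, and the average of this bound over $i$ is at most $q\gamma\le\varepsilon$. Therefore the errors $e_i=\max_{j\in\mathcal J}|\hat p_j(i)-P_{ij}|$ have average $O(\varepsilon)$.

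At least $T-T_0-k$ of the $T$ best items of user $i$ are unused and lie in $\mathcal J$. Her final selection contains the $T-T_0-k$ unused items of $\mathcal J$ with the largest estimates. Her regret is thus at most $T_0+k+2Te_i$. Summing over users, and adding 1 for the failure event, gives $R_T=O(\varepsilon MT)$. ∎
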